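\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A hidden linear code restricts forward synchronization in sparse pure simplicial complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulations of Kuramoto oscillators with Hebbian triadic coupling on sparse random complexes show no transition from incoherence back to synchrony. This Letter derives the effect from an exact symmetry: the equations are invariant under a linear code modulo $3$ whose parity checks are the triangles. Suppose that a small random fraction $s$ of the phases is prescribed and the rest are uniformly random. For every fixed mean degree, coupling strength and learning rate, the order parameters then obey $R_m\le s+O(s^2)$ at all times in the thermodynamic limit, unless $6$ divides $m$. If the mean degree is below the XORSAT threshold $2.75\ldots$, the same harmonics stay small for times exponential in the network size $N$. For $3\nmid m$ both results extend to a large class of triadic rules, and within that class they are sharp. For mean degrees up to $N^{1/2-\gamma}$ and arbitrarily weak Gaussian phase lags, spontaneous ordering of $R_1$ or $R_2$ in polynomial time would refute the conjectured hardness of sparse learning parity with noise. The sixth harmonic is a real exception. On specially built complexes of bounded degree with fast auxiliary oscillators, Hebbian memory generates an attractive pairwise force, and $R_6$ follows the classical Kuramoto equation in the limit of narrow frequency spread and large degree. The first two results have analogues for tetrads and all higher simplices.
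\end{abstract}

\noindent Many oscillator networks interact through groups of three or more units. Such a network is described by a simplicial complex, called pure when its maximal groups, the facets, all have the same size~\cite{Battiston}. Pure higher-order coupling has a well-known signature. Synchrony is lost abruptly when the coupling is lowered, and it does not return when the coupling is raised again~\cite{Tanaka,Skardal19}. For all-to-all coupling the missing forward transition has two explanations. The mean force is at least quadratic in the order parameter, so incoherence has no linear instability. The mean force is also unchanged when the oscillator that feels it is shifted by a suitable fraction of a turn~\cite{Komarov,Marui}. For general hypergraphs the theory of the transition rests on mean-field approximations~\cite{Skardal20,Adhikari,Kumpeerakij}, and simulations show that the overlap between groups can change its nature~\cite{Malizia}.

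Plasticity adds memory to this picture~\cite{Seliger,Berner}. Kachhvah and Jalan~\cite{KJ} let the weights of triads and tetrads follow a Hebbian rule and computed the desynchronization point of the all-to-all model. They also simulated the model on the triangles and tetrahedra of Erd\H{o}s--R\'enyi graphs, typically with twelve facets per vertex. There the order parameters $R_1$ and $R_2$ never recovered on the forward sweep, and they concluded that incoherence persists at every coupling strength. Neither mean-field explanation covers this case. At bounded degree the local forces stay large in the incoherent state, neighbours are correlated, and shifting one phase changes the forces on the others. We know of no proof that excludes the forward transition on such complexes, with or without plasticity.

In this Letter we give such a proof and find where the conclusion stops being true. The equations commute with the words of a parity-check code defined by the complex. This makes incoherence nonlinearly stable in the measured harmonics, at every coupling and learning rate, in the thermodynamic limit (Theorem~\ref{t:seed}). It also gives long-time results for finite networks. These are unconditional below a sharp mean degree (Theorem~\ref{t:degree}); at higher degree they need random phase lags and a cryptographic assumption (Theorem~\ref{t:lpn}). For Hebbian triads the symmetry leaves $R_6$ unprotected, and we build pure complexes on which it does order (Theorem~\ref{t:six}). The quadratic form of the mean force is therefore not enough to rule out a forward transition.

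Once the symmetry is recognized, several known ideas apply. Gauge arguments are classical for spin systems~\cite{Nishimori}, and the closest precedent is the diluted three-spin ferromagnet, a parity-check model whose ordered state local dynamics fails to find~\cite{Franz}. The recursion in Theorem~\ref{t:seed} comes from erasure decoding~\cite{Luby}. Symmetry and locality are used in a similar way to limit local inference algorithms in~\cite{Kanade}, and locality for dynamics on sparse graphs is developed in~\cite{Local}. Higher-order terms are known to emerge from pairwise networks~\cite{Nijholt,Kuehn}; Theorem~\ref{t:six} goes in the opposite direction.

\paragraph*{Adaptive triadic interaction on sparse complexes:}
Let $X$ be a complex on $N$ vertices whose facets $\sigma$ have $k$ vertices each; isolated vertices are allowed. Triads have $k=3$. We keep the symbol $k$ because Theorems~\ref{t:seed} and~\ref{t:degree} are proved for every $k\ge3$. For $i\in\sigma$ put
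\[
\phi_{\sigma i}=\sum_{j\in\sigma}\theta_j-k\theta_i ,
\]
which is $\theta_j+\theta_l-2\theta_i$ on a triangle $\{i,j,l\}$. The Hebbian model of~\cite{KJ} is
\begin{equation}\label{hebb}
\dot\theta_i=\omega_i+\frac{\lambda}{d}\sum_{\sigma\ni i}B_{\sigma i}\sin\phi_{\sigma i},
\qquad
\dot B_{\sigma i}=\varepsilon\cos\phi_{\sigma i}-\mu B_{\sigma i},
\end{equation}
where $d$ is the mean number of facets per vertex and $\varepsilon,\mu>0$. The order parameters are $R_m=|z_m|$, with $z_m=N^{-1}\sum_je^{\ii m\theta_j}$. We take initial weights $B_{\sigma i}(0)=\re(b_{\sigma i}e^{\ii\phi_{\sigma i}(0)})$, with constants $|b_{\sigma i}|\le b$. This includes blank weights, the choice $b_{\sigma i}=\varepsilon$ of~\cite{KJ}, and the weights approached during a long pause at $\lambda=0$.

More generally, a \emph{simplicial rule} is a system
\begin{equation}\label{rule}
\begin{gathered}
\dot\theta_i=\omega_i+\sum_{\sigma\ni i}F_{\sigma i}(t,\phi_\sigma,B_\sigma)+\varsigma\,\xi_i(t),\\
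\dot B_\sigma=G_\sigma(t,\phi_\sigma,B_\sigma),\qquad B_\sigma(0)=H_\sigma(\phi_\sigma(0)).
\end{gathered}
\end{equation}
Here $\phi_\sigma=(\phi_{\sigma j})_{j\in\sigma}$, $B_\sigma$ is a vector of internal variables, the $\xi_i$ are independent white noises, and $\varsigma\ge0$. The functions are $2\pi$-periodic in each $\phi_{\sigma j}$, piecewise continuous in $t$, and $\Lambda$-Lipschitz in $(\phi_\sigma,B_\sigma)$. Since its weights stay bounded, Eq.~\eqref{hebb} is a simplicial rule, also under a bounded sweep $\lambda(t)$. So are the static couplings $\sin(\theta_j+\theta_l-2\theta_i)$ and $\sin(2\theta_j-\theta_l-\theta_i)$ of~\cite{Skardal19,Skardal20}.

We perturb incoherence by a set $S$ of \emph{seeds}, whose initial phases are prescribed. All other initial phases are independent and uniform. The frequencies, the seed phases and the functions in Eq.~\eqref{rule} may be chosen with full knowledge of $X$ and $S$, but independently of the other phases and of the noise. In particular the seeds may be pacemakers that feel no force.

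A \emph{sparse random complex} is either the set of $k$-cliques of an Erd\H{o}s--R\'enyi graph, as in~\cite{KJ}, or a complex in which each $k$-set is a facet independently with the same probability. In both cases the expected degree tends to a fixed $d>0$ as $N\to\infty$.

\paragraph*{\normalfont\itshape The role of the code:}
Call $x\in\Z^N$ a \emph{codeword} of $X$ if
\[
\sum_{j\in\sigma}x_j\equiv0\pmod k\qquad\text{for every facet }\sigma .
\]
Put $Q=k$ for a general simplicial rule and $Q=2k$ for Eq.~\eqref{hebb}. We call the harmonic $m$ \emph{protected} if $Q\nmid m$. For Hebbian triads, $R_1,\dots,R_5$ are protected.

\begin{lemma}\label{l:gauge}
If $x$ is a codeword, then adding $2\pi x/Q$ to the initial phases adds $2\pi x/Q$ to the phases at all times.
\end{lemma}

\begin{proof}
The shift changes $\phi_{\sigma i}$ by $2\pi kn_{\sigma i}/Q$, where $n_{\sigma i}=k^{-1}\sum_{j\in\sigma}x_j-x_i$ is an integer. For $Q=k$ this leaves Eq.~\eqref{rule} unchanged. For $Q=2k$ it multiplies $e^{\ii\phi_{\sigma i}}$ by $(-1)^{n_{\sigma i}}$. Multiplying $B_{\sigma i}$ by the same sign restores Eq.~\eqref{hebb} and its initial condition.
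\end{proof}

\paragraph*{\normalfont\itshape Impact of the seed fraction:}
Let $\rho(s)$ be the smallest solution in $[0,1]$ of
\begin{equation}\label{fixed}
\rho=1-(1-s)\exp(-d\rho^{k-1}).
\end{equation}

\begin{theorem}\label{t:seed}
Let $X$ be a sparse random complex with $k\ge3$ and any mean degree $d$. Let each vertex be a seed independently with probability $s$, and let $\delta>0$.
\begin{enumerate}
\item[(a)] For any simplicial rule with $\Lambda$ independent of $N$, any protected $m$ and any fixed $t\ge0$,
\[
\lim_{N\to\infty}\P\big(R_m(t)>\rho(s)+\delta\big)=0 .
\]
\item[(b)] For each $m$, some such rule, with $\omega_i=0$, no noise and seeds at phase $0$, has $\liminf_N\E R_m(t)\ge\rho(s)-\delta$ at some fixed time $t$.
\end{enumerate}
\end{theorem}

The bound does not depend on $t$, on $\lambda$, $\varepsilon$, $\mu$, or on the frequencies. The right side of Eq.~\eqref{fixed} is at most $s+d\rho^{k-1}$, so for triads
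\[
\rho(s)\le s+4ds^2\le 2s\qquad\text{whenever } s\le 1/(4d).
\]
Thus incoherence is Lyapunov stable in all protected harmonics. Independent initial phases with any density at least $(1-s)/2\pi$ are covered, since their law is a mixture of seeded states. At $d=12$ one finds $\rho(0.02)<0.033$, and $\rho$ jumps to nearly $1$ at $s\approx0.0215$. For pairwise networks, $k=2$, the same equation gives the size of the giant component as $s\downarrow0$, and no stability follows.

\paragraph*{\normalfont\itshape Impact of the mean simplex degree:}
Theorem~\ref{t:seed} takes $N\to\infty$ first. At fixed $N$ and unlimited time, the relevant parameter is the threshold of random $k$-XORSAT,
\[
d_k=\inf\{d>0:\ y-dy^{k-1}+(1-1/k)dy^k<0\},
\]
where $y$ is the largest solution of $y=1-\exp(-dy^{k-1})$ in $[0,1]$. For triads, $d_3\approx2.754$.

\begin{theorem}\label{t:degree}
Let $X$ be a sparse random complex with $k\ge3$.
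\begin{enumerate}
\item[(a)] If $d<d_k$, then for each $\delta>0$ there is $c>0$ such that, with probability tending to one, $X$ has the following property. For every seed set with $|S|\le cN$, every simplicial rule and every protected $m$,
\[
\sup_{t\ge0}\ \P\big(R_m(t)>\delta\mid X\big)\le e^{-cN}.
\]
\item[(b)] If $d>d_k$, there are $c>0$ and $m$ with $k\nmid m$ such that, for each large $N$, some simplicial rule with noise and without seeds has $\E R_m(t)^2\ge c$ for all large $t$.
\end{enumerate}
\end{theorem}

Consider Eq.~\eqref{hebb} with $d<d_k$, fixed parameters and bounded frequencies. Then $|\dot z_m|$ is bounded, and a union bound over a time grid gives $R_m\le2\delta$ throughout $[0,e^{cN/2}]$ with probability $1-O(e^{-cN/2})$. By Fatou's lemma, the probability that $R_m$ eventually stays above $\delta$ is at most $e^{-cN}$. This happens although $X$ has a giant component for $d>1/(k-1)$, and although the in-phase state of identical oscillators is stable for every $\lambda>0$.

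\paragraph*{\normalfont\itshape Impact of phase lags:}
Above $d_3$ a long-time obstruction of another kind appears if the triangles carry small random phase lags. It concerns the following problem. One receives independent samples $(\sigma,y_\sigma)$, where $\sigma$ is a uniformly random triple and $y_\sigma\in\Z_3$. In the \emph{null} case $y_\sigma$ is uniform. In the \emph{planted} case $y_\sigma=\sum_{j\in\sigma}x_j+e_\sigma$ for a hidden uniform $x\in\Z_3^N$, where $e_\sigma$ is $0$ with probability $1-\eta$ and uniform otherwise.

The \emph{sparse learning parity with noise} (LPN) assumption states that, for all fixed $\eta,\gamma>0$, a randomized polynomial-time algorithm given at most $N^{3/2-\gamma}$ samples accepts the two cases with probabilities that differ by $o(1)$. See~\cite{Feige} for the binary problem and~\cite{Dao} for general fields. The version with random nonzero coefficients implies this one, because about a quarter of its equations have three equal coefficients.

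\begin{theorem}\label{t:lpn}
Let $X$ consist of $M$ independent uniform triangles, with $1\le d=3M/N\le N^{1/2-\gamma}$ for some $\gamma>0$. In Eq.~\eqref{hebb} and its initial weights, replace $\phi_{\sigma i}$ by $\phi_{\sigma i}+\alpha_\sigma$, with independent centred Gaussian lags $\alpha_\sigma$ of any fixed positive variance. Take $b_{\sigma i}=\varepsilon$, independent frequencies uniform on $[-\Delta,\Delta]$, and no seeds. Let $\lambda,\varepsilon,\mu,\Delta$ and the variance be fixed rational numbers. If the sparse LPN assumption holds, then for $3\nmid m$ and all $C,\delta>0$,
\[
\lim_{N\to\infty}\P\Big(\max_{t\le N^C}R_m(t)\ge\delta\Big)=0 .
\]
\end{theorem}

\paragraph*{\normalfont\itshape The role of Hebbian memory:}
We now turn to $R_6$ for Eq.~\eqref{hebb} with $k=3$. Let $\Gamma$ be a simple $D$-regular graph on $n$ \emph{principal} vertices, with $D\ge2$ and $2D^2\mid n$, whose edges are split into perfect matchings of colours $a=1,\dots,D$. Divide each matching into blocks of $D^2$ edges. Give each block a new vertex, its \emph{mediator}, which forms a triangle with every edge of the block. The result is a pure 2-complex $X_\Gamma$ with degrees at most $D^2$ and only $n/2D$ mediators. A mediator of colour $a$ has frequency
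\[
\nu_a=(-1)^a(1+a\kappa),\qquad 0<\kappa\le D^{-2}.
\]

\begin{theorem}\label{t:six}
Consider Eq.~\eqref{hebb} on $X_\Gamma$.
\begin{enumerate}
\item[(a)] Fix $\varepsilon,\mu,b,K,T>0$. Give the principals frequencies $\omega_i=\Delta\Omega_i$ with $0<\Delta\le1$, where the pairs $(\Omega_i,\theta_i(0))$ are independent copies of a pair $(\Omega,\theta^0)$ with $|\Omega|\le1$. Choose $\lambda>0$ so that
\begin{equation}\label{K}
K=\frac{D\mu\,\varepsilon^2\lambda^2}{8d^2(1+\mu^2)^2\Delta}.
\end{equation}
Let $Z(\tau)$ be the order parameter of the classical Kuramoto equation
\begin{equation}\label{kura}
\Psi'=\Omega+K\im(Ze^{-\ii\Psi}),\qquad Z=\E e^{\ii\Psi},\qquad\Psi(0)=6\theta^0 .
\end{equation}
Then, for $6\Delta t\le T$,
\[
\E\big|R_6(t)-|Z(6\Delta t)|\big|\le CD^{-1/2}+C'\sqrt\Delta .
\]
Neither constant depends on $n$, $\Gamma$ or $\Delta$, and $C$ does not depend on $D$ or $\kappa$.
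\item[(b)] For each $\delta>0$ there are a degree $D$ and arbitrarily large graphs $\Gamma$ with the following property. Take principal frequencies $0$ and $b_{\sigma i}=\varepsilon=1$. For suitable $\mu,\kappa,\lambda>0$ depending on $\Gamma$, uniformly random initial phases lead, with probability at least $1-\delta$, to
\[
R_6(t)\ge1-\delta,\qquad R_1(t),\dots,R_5(t)\le\delta\qquad\text{for all large }t .
\]
\end{enumerate}
\end{theorem}

If $\Omega$ has an even unimodal density $g$, the limit equation~\eqref{kura} has its usual forward transition at $K=2/(\pi g(0))$~\cite{Strogatz}, and Eq.~\eqref{K} converts this into a value of $\lambda$. For an elementary example take $\Omega=0$ and a fraction $s>0$ of seeds at phase $0$. Then $Z$ is real and $Z'=KZ\,\E\sin^2\Psi$. Hence $Z\ge s$, almost every $\Psi$ tends to $0$, and $Z\to1$. Choosing $T$, then $D$, then $\Delta$, we see that any given seed fraction can be amplified to $\E R_6\ge1-\delta$, at bounded degree and uniformly in $N$. The all-to-all mean-field equation of~\cite{KJ} cannot do this. It commutes with a shift of a single phase by $\pi/2$, and so keeps $R_6\le s$.

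\paragraph*{\normalfont\itshape Analytical discussion:}
We use the following facts about random complexes. Details for the first two are in the Supplemental Material. ``With high probability'' means with probability tending to one as $N\to\infty$.
\begin{enumerate}
\item[(F1)] The clique complex can be coupled so that, with high probability, it is a complex with independent facets and the same limiting degree, together with $o(N)$ extra facets~\cite{Riordan}.
\item[(F2)] In both models, the empirical law of the neighbourhoods of a fixed radius, with their random seeds, converges in probability to that of the Poisson hypertree. There each vertex has a Poisson$(d)$ number of child facets, each with $k-1$ new vertices.
\item[(F3)] Let $\ell$ be prime, and let a $0$--$1$ matrix have $N$ columns and Poisson$(dN/k)$ independent uniform rows with $k$ ones each. If $d<d_k$, its rows are linearly independent over $\F_\ell$ with high probability. If $d>d_k$, its rank divided by its number of rows converges in probability to a constant below $1$~\cite[Theorem 1.1, Corollary 1.2]{Ayre}.
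\end{enumerate}
With high probability the matrix in (F3) has no repeated row. We may therefore identify it with the incidence matrix $A$ of the complex with independent facets.

\begin{proof}[Proof of Theorem~\ref{t:seed}]
(a) Let $X_r(i)$ consist of the facets that contain a vertex at distance less than $r$ from $i$, and let $\deg_r(i)$ be the largest degree of such a vertex. Let $\theta_i^{(r)}$ be the phase of $i$ when the equations are solved on $X_r(i)$ alone, with the same data and noise. The Supplemental Material shows that, on the circle,
\begin{equation}\label{speed}
\dist\big(\theta_i(t),\theta_i^{(r)}(t)\big)\le\pi\big(C\deg_r(i)/r\big)^r,\qquad C=C(k,\Lambda,t).
\end{equation}
In the Poisson hypertree, $\deg_r/r\to0$ in probability. Indeed, the expected number of vertices involved is at most $(1+kd)^r$, while Poisson tails decay faster than any exponential.

Suppose that $X_r(i)$ is a hypertree, and root it at $i$. Working up from the leaves, call a vertex \emph{anchored} if it is a seed, or if it has a child facet whose other $k-1$ vertices are all anchored. In the Poisson hypertree the root is anchored with probability $\rho_r$, where
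\[
\rho_0=s,\qquad\rho_{r+1}=1-(1-s)\exp(-d\rho_r^{k-1}).
\]
The sequence $\rho_r$ increases to $\rho(s)$.

If $i$ is not anchored, we build a codeword of $X_r(i)$ from the root down. Put $x_i=1$. Whenever an unanchored vertex $v$ has received a nonzero value, choose an unanchored child in each child facet of $v$ and give it the value $-x_v$. Give all other vertices the value $0$. Every facet sums to zero, and $x$ vanishes on the seeds. The shift by $2\pi x/Q$ thus preserves the law of the initial phases. Conditionally on $X$, $S$ and the prescribed data, Lemma~\ref{l:gauge} gives
\[
\E e^{\ii m\theta_i^{(r)}(t)}=e^{2\pi\ii m/Q}\,\E e^{\ii m\theta_i^{(r)}(t)} ,
\]
so this expectation vanishes for protected $m$.

Call $i$ \emph{good} if $X_r(i)$ is a hypertree, $i$ is not anchored, and $\deg_r(i)\le r/2C$. By (F2), the fraction of other vertices converges in probability to a number at most $\rho(s)+o_r(1)$, where $o_r(1)\to0$ as $r\to\infty$. For good $i$, the variables $e^{\ii m\theta_i^{(r)}(t)}$ are conditionally centred. Two of them are conditionally independent if their vertices are more than $2r$ apart, and by (F2) this holds for all but $o(N^2)$ pairs. Their sum is therefore $o(N)$ in probability. Equation~\eqref{speed} now yields
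\[
R_m(t)\le\rho(s)+o_r(1)+\pi m2^{-r}+o(1)
\]
in probability. It remains to take $r$ large.

(b) Put $S_0=S$. Obtain $S_{h+1}$ from $S_h$ by adding every vertex $i$ that lies in a facet $\sigma$ with $\sigma\setminus\{i\}\subset S_h$. For each added vertex choose one such $\sigma$ and one $j\in\sigma\setminus\{i\}$. Set $F_{\sigma i}=-\sin\phi_{\sigma j}$ during the interval $[h\tau,(h+1)\tau)$, and let all other forces vanish.

During that interval the other vertices of $\sigma$ stand still, so $\dot\phi_{\sigma j}=-\sin\phi_{\sigma j}$. This angle starts uniformly distributed, because $\theta_i(0)$ has not yet influenced any vertex. Its final value therefore tends to $0$ in probability as $\tau\to\infty$. Also
\[
\dist(\theta_i,0)\le\dist(\phi_{\sigma j},0)+k\sum_{l\in\sigma\setminus\{i\}}\dist(\theta_l,0).
\]
By induction on $h$, $\E\dist(\theta_i(r\tau),0)\to0$ as $\tau\to\infty$, uniformly in $X$, $S$ and $i\in S_r$. The other phases are still uniform at time $r\tau$. Since $S_r$ contains every anchored root, $\liminf_N\re\E z_m(r\tau)\ge\rho_r-o_\tau(1)$. Take $r$ and then $\tau$ large.
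\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:degree}]
(a) It suffices to prove the bound with $2\delta$ in place of $\delta$. For Eq.~\eqref{hebb} and odd $m$, take a uniform $x\in\{0,k\}^N$ that vanishes on $S$. It is a codeword, and it multiplies the unseeded terms of $z_m$ by independent random signs. Hoeffding's inequality then gives the claim.

In all other cases $m'=mk/Q$ is an integer not divisible by $k$. Choose a prime power $q\mid k$ with $q\nmid m'$, and let $\ell$ be its prime. If $y\in\Z_q^N$ sums to zero on every facet, then $x=(k/q)y$ is a codeword. It multiplies the $i$th term of $z_m$ by $e^{2\pi\ii m'y_i/q}$, a factor of mean zero when $y_i$ is uniform.

Let $A$ be the incidence matrix of the independent facets, as in (F1), and let $\mathcal C$ be its kernel modulo $q$. Call a vertex set $I$ \emph{free} if the rows of $A$ and the unit vectors indexed by $I$ are linearly independent over $\F_\ell$. The map $y\mapsto(Ay,y|_I)$ then has a maximal minor that is invertible modulo $q$, so it is onto. Hence a uniform $y\in\mathcal C$ has independent uniform coordinates on $I$.

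Fix $d'\in(d,d_k)$ and put $\beta=(d'-d)\delta^k/2k$. We claim that, with high probability, every set $U$ of at least $\delta N$ vertices contains a free set of size at least $\beta N$. If some $U$ fails, choose one as a function of $A$, and add independent rows to raise the mean degree to $d'$. With conditional probability $1-o(1)$, at least $\beta N$ new rows are supported in $U$. Suppose the enlarged matrix had independent rows. The unit vectors of $U$ would then raise the rank of $A$ by at least $\beta N$, contrary to the choice of $U$. But by (F3) its rows are independent with high probability. This proves the claim, simultaneously for the finitely many primes $\ell\mid k$.

Removing free sets one at a time, we cover all but $\delta N$ vertices by at most $1/\beta$ disjoint free sets of size at least $\beta N$. Apply Hoeffding's inequality to the real and imaginary parts on each set. For any fixed phases $\theta_i$ and uniform $y\in\mathcal C$ we get
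\begin{equation}\label{hoeff}
\P\Big(\Big|\frac1N\sum_ie^{\ii m\theta_i}e^{2\pi\ii m'y_i/q}\Big|>2\delta\Big)\le\frac4\beta e^{-\delta^2\beta N/4}.
\end{equation}
Let $\mathcal C'$ be the subgroup of those $y\in\mathcal C$ that vanish on $S$ and sum to zero on the extra facets of (F1). Its index is at most $k^{|S|+o(N)}$, so Eq.~\eqref{hoeff} holds for uniform $y\in\mathcal C'$ with this additional factor. By Lemma~\ref{l:gauge}, the shift associated with an independent uniform $y\in\mathcal C'$ preserves the law of $\theta(t)$, for every $t$. Therefore
\[
\P\big(R_m(t)>2\delta\mid X\big)\le\frac4\beta\,k^{cN+o(N)}e^{-\delta^2\beta N/4}\le e^{-cN}
\]
for small $c$ and large $N$.

(b) Take a prime $\ell\mid k$ and $m=k/\ell$. Let $p_M$ be the probability that a random row lies in the $\F_\ell$-span of $M$ independent random rows. It increases with $M$, so the expected rank deficiency of $M$ rows is at most $Mp_M$. By (F3) at a degree between $d_k$ and $d$, it follows that $p_M\ge c_0>0$ for $M\sim dN/k$.

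Call two vertices equivalent if every codeword of $X$ modulo $\ell$ takes the same value on them, and let $N_0$ be the size of the largest class. The vertices that complete a given $(k-1)$-set to a row in the span of $A$ are all equivalent. The fraction of $k$-sets in that span is thus at most $N_0/(N-k+1)$. Hence $\E N_0\ge(c_0-o(1))N$.

Now use the gradient rule $\dot\theta_i=-\partial_i\mathcal E+\varsigma\xi_i$ with $\mathcal E=-\sum_\sigma\sum_{j\in\sigma}\cos\phi_{\sigma j}$. It has the form~\eqref{rule}. At fixed $N$ its law converges, as $t\to\infty$, to the Gibbs measure with density proportional to $e^{-2\mathcal E/\varsigma^2}$. The minima of $\mathcal E$ form the closed subgroup $\mathcal G$ of the torus on which all $\phi_{\sigma j}$ vanish. The Gibbs measure is $\mathcal G$-invariant, so as $\varsigma\to0$ it tends to the Haar measure of $\mathcal G$.

On a connected component of $X$, an element of $\mathcal G$ has $k\theta_i$ constant. It is therefore a constant plus $2\pi x/k$ for a codeword $x$. Equivalent vertices lie in one component, because the indicator of a component is a codeword. So $e^{\ii m(\theta_i-\theta_j)}=1$ on $\mathcal G$ for equivalent $i,j$. Every character has Haar mean $0$ or $1$, and hence the Haar mean of $R_m^2$ is at least $(N_0/N)^2$. There are finitely many complexes for each $N$. Averaging over them gives the claim with $c=c_0^2/2$ and $\varsigma$ small enough, depending on $N$.
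\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lpn}]
We turn the network into a test for the LPN problem. Let $f$ be the density of the lags modulo $2\pi$, and let $\bar f$ be the average of its three rotations by multiples of $2\pi/3$. Since $f>0$, we can fix a rational $\eta\in(0,\frac12]$ for which $f_0=(f-\eta\bar f)/(1-\eta)$ is a probability density. If $\alpha'$ has density $f_0$ and $e$ is an independent LPN error, then $\alpha'+2\pi e/3$ has density $(1-\eta)f_0+\eta\bar f=f$.

Given $2M$ samples, use the first $M$ triples as the complex. Draw independent $\alpha'_\sigma$ from $f_0$, and simulate the model with lags $\alpha'_\sigma+2\pi y_\sigma/3$ from uniformly random phases, up to time $N^C$. Call the solution $\vartheta(t)$. It can be computed to accuracy $1/N$ in polynomial time (see the Supplemental Material). At the multiples of $1/N$, evaluate
\[
\Sigma(t)=\frac1M\sum_{\sigma}\exp\Big[\ii m\Big(\sum_{j\in\sigma}\vartheta_j(t)+\frac{2\pi}3y_\sigma\Big)\Big],
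\]
where the sum runs over the other $M$ samples. Accept if $|\Sigma(t)|\ge\delta^3/4$ at one of these times.

Condition on the simulation and, in the planted case, on $x$. By Hoeffding's inequality and a union bound, with high probability every value $\Sigma(t)$ is within $o(1)$ of its conditional mean. In the null case that mean is $0$, because $3\nmid m$. The test then accepts with probability $o(1)$.

In the planted case put $\theta=\vartheta+2\pi x/3$. Modulo $2\pi$,
\[
\phi_{\sigma i}(\vartheta)+\alpha'_\sigma+\tfrac{2\pi}3y_\sigma=\phi_{\sigma i}(\theta)+\alpha'_\sigma+\tfrac{2\pi}3e_\sigma .
\]
So $\theta$ has exactly the law of the model in the theorem. The conditional mean of $\Sigma(t)$ is $(1-\eta)z_m(t)^3+O(1/N)$, with $z_m$ computed from $\theta$. Since $|\dot z_m|$ is bounded, the test accepts with probability at least $\P(\max_{t\le N^C}R_m\ge\delta)-o(1)$. The assumption forces this probability to vanish.
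\end{proof}

Theorem~\ref{t:six} rests on the following averaging lemma, proved in the Supplemental Material. Put $J=\lambda\varepsilon/(\mu d)$ and $W_{\sigma i}=\mu B_{\sigma i}/\varepsilon$, and write $j_a$ for the neighbour of a principal $i$ in colour $a$.

\begin{lemma}\label{l:avg}
Fix $D,\kappa,\mu,T$ and $C_0$. Suppose that $0<J\le C_0$, that $|W_{\sigma i}(0)|\le C_0$, and that $|\omega_i|\le C_0J^2$ for principals. Let $\psi_i(0)=\theta_i(0)$ and
\begin{equation}\label{avg}
\begin{gathered}
\dot\psi_i=\omega_i+J^2\sum_{a=1}^Dw_a\Big[\sin6(\psi_{j_a}-\psi_i)-\frac{\mu}{\nu_a}\cos6(\psi_{j_a}-\psi_i)\Big],\\
w_a=\frac{\mu^3}{8(\mu^2+\nu_a^2)^2}.
\end{gathered}
\end{equation}
There is a number $v=v(J,D,\kappa,\mu)$ such that $|\theta_i(t)-vt-\psi_i(t)|\le CJ$ for all principals and all $t\le T/J^2$. The constant $C$ depends only on the fixed quantities.
\end{lemma}

The sine term is attractive for either sign of $\nu_a$. It vanishes as $\mu\to\infty$ at fixed $J$, so it is produced by the memory of the weights.

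\begin{proof}[Proof of Theorem~\ref{t:six}]
(a) Put $w=\mu^3/[8(1+\mu^2)^2]$. Equation~\eqref{K} reads $K\Delta=DwJ^2$, so Lemma~\ref{l:avg} applies with error $C'\sqrt\Delta$. In the time $\tau=6\Delta t$, the angles $\Psi_i=6\psi_i$ satisfy
\[
\Psi_i'=\Omega_i+K\im\Big(e^{-\ii\Psi_i}\frac1D\sum_a\zeta_ae^{\ii\Psi_{j_a}}\Big),\qquad
\zeta_a=\frac{w_a}{w}\Big(1-\frac{\ii\mu}{\nu_a}\Big).
\]
The $\zeta_a$ are bounded. Their average is $1+O(1/D)$, because $|\nu_a|=1+O(1/D)$ and the signs alternate.

We use the standard coupling for propagation of chaos~\cite{Sznitman}. Let $\widehat\Psi_i$ solve Eq.~\eqref{kura} with the data of vertex $i$. These processes are independent, and the neighbours $j_a$ are distinct, so
\[
\E\Big|\frac1D\sum_a\zeta_ae^{\ii\widehat\Psi_{j_a}}-Z\Big|\le CD^{-1/2}.
\]
Gronwall's inequality gives $\max_i\E|\Psi_i-\widehat\Psi_i|\le CD^{-1/2}$ on $[0,T]$. The average of $e^{\ii\widehat\Psi_i}$ over the principals differs from $Z$ by at most $n^{-1/2}\le D^{-1}$ in mean. The mediators change $R_6$ by at most $1/D$. Adding these errors proves (a).

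(b) Take $D\ge600$ with $1/D<\delta/2$. A random $D$-regular graph on an even number of vertices splits into perfect matchings with high probability~\cite{Robinson}. With high probability it is also globally synchronizing: identical Kuramoto oscillators on it converge to a common phase from almost every initial state~\cite[Corollary 1.6]{Abdalla}. Fix a large graph $\Gamma$ with both properties.

In the time $wJ^2t$, the vector field~\eqref{avg} converges uniformly, as $\mu,\kappa\to0$, to that of
\begin{equation}\label{limit}
\psi_i'=\sum_a\sin6(\psi_{j_a}-\psi_i).
\end{equation}
Almost every orbit of Eq.~\eqref{limit} converges to one of the $6^{n-1}$ circles on which all $6\psi_i$ agree. The flow commutes with shifting any one phase by $\pi/3$, so the limiting circle is uniformly distributed. On it, $\E|n^{-1}\sum_ie^{\ii m\psi_i}|^2=1/n$ for $m=1,\dots,5$. For large $n$, these five averages are all below $\delta/4$ with probability at least $1-\delta/2$.

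Fix a small $\beta>0$, and measure distances in the maximum norm. Within distance $\beta$ of one of the circles, the maximum principle shows that the distance does not increase. It tends to zero uniformly, as $\Gamma$ is connected. Choose $T$ so that the time-$T$ map sends each $\beta$-neighbourhood into the $\beta/2$-neighbourhood. Enlarge $T$ so that, with probability $1-\delta/2$, a random orbit is within $\beta/2$ of its limiting circle at time $T$.

Now choose $\mu,\kappa$ small, and then $J$ small. By Lemma~\ref{l:avg}, the principal phases, in the rotating frame, follow Eq.~\eqref{limit} within $\beta/2$ over a window of rescaled length $T$. This holds in every window, because the weights remain bounded. By induction over the windows, after the first one the phases stay within $2\beta$ of the same circle forever. Taking $\beta$ small and including the mediators gives the claim.
\end{proof}

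\paragraph*{Adaptive tetradic interaction on sparse complexes:}
For $k=4$, Eq.~\eqref{hebb} is the tetradic model of~\cite{KJ}. The code is now defined modulo $4$, and every $m$ with $8\nmid m$ is protected. Theorem~\ref{t:seed} bounds these harmonics by $s+O(s^3)$ in the thermodynamic limit. At $d=12$, even a seed fraction $0.12$ cannot raise $R_1$ or $R_2$ above $0.18$. Theorem~\ref{t:degree}(a) applies for $d<d_4\approx3.907$.

The other common tetradic coupling, $\sin(\theta_j+\theta_l-\theta_h-\theta_i)$~\cite{Skardal20}, is not of the form~\eqref{rule}. It is nevertheless invariant under the shift by $\pi x$ for every codeword $x$. So Lemma~\ref{l:gauge} holds with $Q=2$, and the proofs of Theorems~\ref{t:seed}(a) and~\ref{t:degree}(a) apply to all odd harmonics.

\paragraph*{\normalfont\itshape Conclusion:}
On sparse random pure complexes, a parity-check symmetry makes incoherence stable in the harmonics that are usually measured, whatever the coupling strength and learning rate. In the thermodynamic limit, the most order that a simplicial rule can draw from a given seed fraction in these harmonics is set by erasure decoding. At finite size and unlimited time, the protection ends at the XORSAT threshold. The symmetry does not cover the sixth harmonic of Hebbian triads, and on suitable complexes the memory of the weights orders it while $R_1$ and $R_2$ stay small.

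Several questions remain. The two thresholds are sharp for the class~\eqref{rule}, and we do not claim that the Hebbian rule attains them. For $d>d_k$ and no phase lags, we have no quantitative bound on the lifetime of incoherence at finite $N$. Theorem~\ref{t:six} uses a designed complex with designed frequencies. Whether $R_6$ can order on Erd\H{o}s--R\'enyi complexes with unimodal frequencies is open, and it would be worth recording $R_6$ in forward sweeps.

\section*{Supplemental Material}
This part contains the auxiliary steps used in the main text.

\subsection*{Clique complexes and independent facets}
Riordan ($k\ge4$) and Heckel ($k=3$) proved the following~\cite{Riordan}. There is $\gamma_k>0$ such that, for $p\le N^{-2/k+\gamma_k}$, the graph $G(N,p)$ can be coupled with a complex of independent facets, each of probability $(1+o(1))p^{\binom k2}$, so that with high probability every facet is a clique. In our regime $p$ is of order $N^{-2/k}$. The number of independent facets is $(d/k+o(1))N$ in probability, and the expected number of cliques is also $(d/k+o(1))N$. By Markov's inequality there are $o(N)$ extra cliques in probability. This is (F1).

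For independent facets, (F2) is the standard branching-process approximation, applied to one vertex and to a pair of vertices. The sizes of the balls of radius $r$ have bounded second moment. By the Cauchy--Schwarz inequality, only $o(N)$ vertices then lie within distance $r$ of the extra facets. So (F2) also holds for the clique complex.

\subsection*{Finite speed of propagation}
We prove Eq.~\eqref{speed}. Compare the solutions on $X$ and on $X_r(i)$. For $h\le r$, let $E_h(t')$ be the largest circular distance between their phases, over times up to $t'$ and vertices within distance $h$ of $i$. Both solutions have the same initial data and noise. For a facet $\sigma$ of $X_r(i)$ and $t'\le t$, Gronwall's inequality bounds the difference of the two values of $B_\sigma(t')$ by a constant times the largest earlier phase difference on $\sigma$. A vertex at distance less than $r$ from $i$ has the same facets in both complexes. Therefore
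\[
E_h(t')\le C_1\deg_r(i)\int_0^{t'}E_{h+1}(t'')\,dt''\qquad(h<r,\ t'\le t),
\]
with $C_1=C_1(k,\Lambda,t)$. Since $E_r\le\pi$, iteration gives $E_0(t)\le\pi(C_1t\deg_r(i))^r/r!$. Equation~\eqref{speed} follows from $r!\ge(r/e)^r$.

\subsection*{Simulation in polynomial time}
In the variables $\cos\vartheta_i$, $\sin\vartheta_i$ and $B_{\sigma i}$, the model of Theorem~\ref{t:lpn} is a polynomial system of fixed degree. It has polynomially many bounded coefficients and a bounded trajectory. Around each real time, the solution is thus analytic and bounded on a complex disc whose radius is an inverse polynomial in $N$. A Taylor step of half that radius and of order $P$ has error $O(2^{-P})$. Power-series arithmetic computes it to this accuracy in time polynomial in $N$ and $P$. The random inputs can be sampled to $P$ binary digits in polynomial time, with $f_0$ obtained from $f$ by rejection, up to a failure probability $o(1)$. By Gronwall's inequality, the accumulated error at time $N^C$ is at most $2^{-P}\exp(N^{C_2})$ for a constant $C_2$. A polynomial choice of $P$ therefore suffices.

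\subsection*{Averaging for the adaptive 2-simplicial complex}
We prove Lemma~\ref{l:avg}. All implied constants depend only on $D,\kappa,\mu,T,C_0$. The equations are
\[
\dot\theta_i=\omega_i+J\sum_{\sigma\ni i}W_{\sigma i}\sin\phi_{\sigma i},\qquad
\dot W_{\sigma i}=\mu(\cos\phi_{\sigma i}-W_{\sigma i}).
\]
Fix a pair $(\sigma,i)$ with $\sigma$ of colour $a$, and drop the indices. Let $\nu$ be the unperturbed rate of $\phi$. It is $\nu_a$ if $i$ is a principal and $-2\nu_a$ if $i$ is the mediator. Put $u=\dot\phi-\nu=O(J)$ and $L=\mu/(\mu+\ii\nu)$. Define $Y$ by
\[
\dot Y=\mu-(\mu+\ii\nu+\ii u)Y,\qquad Y(0)=W(0)e^{-\ii\phi(0)}.
\]
Then $Y$ is bounded, $W=\re(Ye^{\ii\phi})$, and
\begin{equation}\label{Y}
Y=L+O(J+e^{-\mu t}),\qquad W\sin\phi=\tfrac12\im(Ye^{2\ii\phi})-\tfrac12\im Y .
\end{equation}

Write $f\simeq g$ if $\int_0^t(f-g)=O(J)$ for all $t\le T/J^2$. Three kinds of terms are $\simeq0$:
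\begin{itemize}
\item $J$ times the derivative of a bounded function;
\item any term of size $O(J^3+J^2e^{-\mu t})$;
\item $J^2e^{\ii\Phi}$, if $\dot\Phi$ is a fixed nonzero constant plus $O(J)$.
\end{itemize}
The third kind reduces to the first two by integration by parts. By the second kind and Eq.~\eqref{Y}, we may replace $Y$ by $L$ in any term that carries a factor $Ju$.

Apply the first kind to $Y$, to $Ye^{2\ii\phi}$ and to $e^{2\ii\phi}$. This gives
\begin{gather*}
JY\simeq JL-\frac{\ii L^2}{\mu}Ju,\qquad
JYe^{2\ii\phi}\simeq\bar LJe^{2\ii\phi}+\frac{\ii|L|^2}{\mu}Jue^{2\ii\phi},\\
Je^{2\ii\phi}\simeq-\frac1\nu Jue^{2\ii\phi}.
\end{gather*}
Since $\bar L=|L|^2(1+\ii\nu/\mu)$, the last two relations yield $JYe^{2\ii\phi}\simeq-(|L|^2/\nu)Jue^{2\ii\phi}$. Hence
\begin{equation}\label{force}
JW\sin\phi\simeq-\frac J2\im L+\frac{\re (L^2)}{2\mu}Ju-\frac{|L|^2}{2\nu}Ju\sin2\phi .
\end{equation}

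Now let $\sigma=\{i,j,l\}$, with principals $i,j$ and mediator $l$. Then $u=\dot\theta_j+(\dot\theta_l-\nu_a)-2\dot\theta_i$. By Eq.~\eqref{Y}, each of $\dot\theta_i$, $\dot\theta_j$ and $\dot\theta_l-\nu_a$ equals
\[
\frac J2\sum_{\sigma'\ni h}\im\big[L_{\sigma'h}\big(e^{2\ii\phi_{\sigma'h}}-1\big)\big]+O(J^2+Je^{-\mu t}),
\]
with $h=i,j,l$ respectively. In $Ju$, all oscillating terms are of the third kind, so only a constant survives.

In $Ju\sin2\phi$, a term of $u$ survives only if its unperturbed rate is $\pm2\nu_a$. The terms from the mediator have rates $0$ and $\pm4\nu_a$. The terms from a triangle of another colour $a'$ have rates $0$ and $\pm2\nu_{a'}$, and $|\nu_{a'}|\ne|\nu_a|$. Each principal lies in exactly one triangle of each colour, so only the pairs $(\sigma,i)$ and $(\sigma,j)$ remain. The first contributes a constant. With $\chi=2(\phi_{\sigma i}-\phi_{\sigma j})=6(\theta_j-\theta_i)$, the second contributes
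\[
\frac{J^2}2\im\big(Le^{2\ii\phi_{\sigma j}}\big)\sin2\phi_{\sigma i}\simeq\frac{J^2}4\re\big(Le^{-\ii\chi}\big)
=\frac{J^2|L|^2}{4}\Big(\cos\chi-\frac{\nu_a}{\mu}\sin\chi\Big).
\]
Substituting in Eq.~\eqref{force} and using $|L|^4/8\mu=w_a$, we find
\[
JW_{\sigma i}\sin\phi_{\sigma i}\simeq v_a+J^2w_a\Big(\sin\chi-\frac\mu{\nu_a}\cos\chi\Big).
\]
The constant $v_a$ is the same for all principals, because each of them meets every colour once and every mediator has degree $D^2$.

Put $v=\sum_av_a$. The functions $\theta_i(t)-vt$ then satisfy the integral form of Eq.~\eqref{avg} with an error $O(J)$, uniformly in $i$ and in $t\le T/J^2$. That vector field has Lipschitz constant $O(J^2)$ in the maximum norm. Gronwall's inequality completes the proof. \hfill$\square$

\end{document}
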